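# A SHORT PROOF OF THE CODERIVATIVE OPTIMALITY CONDITION FOR CONTROL OF STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Ye's necessary optimality condition for the control of a variational inequality in Asplund spaces, with a locally Lipschitz cost and a strictly differentiable, locally strongly monotone operator. The proof separates two sets once and uses neither penalization nor subdifferential calculus. It allows any closed convex set of controls.

## 1.1 INTRODUCTION

In the classical control problem for an elliptic variational inequality (see Barbu (1984)), the state is determined by a coercive linear operator on a Hilbert space. Ye (1999) considered the nonlinear version

$$
\text{(OCVI)}\qquad
\begin{aligned}
\min\quad & J(y,u)\\
\text{s.t.}\quad & y\in K,\quad u\in U_{ad},\\
& \langle F(y,u),y'-y\rangle\ge 0\quad\forall y'\in K.
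\end{aligned}
$$

We write $x=(y,u)$ and make the following assumptions at a feasible point $\bar x=(\bar y,\bar u)$.

**(A1)** $V$ and $U$ are real Asplund spaces, and the sets $K\subset V$ and $U_{ad}\subset U$ are closed and convex.

**(A2)** The real function $J$ is Lipschitz near $\bar x$, with constant $L>0$.

**(A3)** The $V^*$-valued map $F$ is strictly differentiable at $\bar x$, and for some $\mu>0$,
$$\langle F(y',u)-F(y,u),y'-y\rangle\ge\mu\|y'-y\|^2$$
whenever $(y,u),(y',u)\in K\times U_{ad}$ are close to $\bar x$.

We take $J$ and $F$ to be defined on a neighborhood of $\bar x$. Remark 2 covers data given only on $V\times U_{ad}$. Let $N_K(y)$ be the normal cone of convex analysis, empty for $y\notin K$. The remaining notation is recalled in §1.2.

**Theorem 1** *Suppose that $\bar x=(\bar y,\bar u)$ solves (OCVI) locally and that (A1)–(A3) hold. Then some $\eta\in V$ with $\|\eta\|\le L/\mu$ satisfies*
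$$
0\in\partial J(\bar x)+F'(\bar x)^*\eta+D^*N_K(\bar y,-F(\bar x))(\eta)\times\{0\}+\{0\}\times N(\bar u;U_{ad}).\tag{1.1}
$$

This contains Theorem 1 of Ye (1999), where $U_{ad}$ is also required to have nonempty interior relative to a closed subspace of finite codimension.

Ye's proof first establishes an exact penalty, which needs solutions of the nonlinear inequality for nearby controls. It then applies the sum rule for limiting subdifferentials twice, together with a sum rule for coderivatives. The second application needs a qualification condition and the sequential normal compactness of $U_{ad}$. The latter comes from the theory of compactly epi-Lipschitz sets and accounts for the codimension hypothesis. The subdifferential sum rule is itself a consequence of the extremal principle.

We replace all these steps by one application of the extremal principle and two elementary estimates. The only variational inequality we solve is linear. We also avoid variational arguments in $V^*$, which need not be Asplund. Instead we use the closed span of $K-K$, which (A3) forces to be isomorphic to a Hilbert space. This is why $\eta$ lies in $V$, and not merely in $V^{**}$.

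The ingredients are known. The derivation of multiplier rules by nonconvex separation goes back to Kruger and Mordukhovich (1980). Our two estimates are instances of the usual bounds on normals to graphs and epigraphs of Lipschitz maps; see Mordukhovich (2006, Chapter 1). Lipschitz solvability of the linearized inequality is the strong regularity of Robinson (1980), used as a constraint qualification by Ye (2000) and Ye and Zhu (2003). Elliptic problems with control constraints are treated through generalized differential calculus by Outrata, Jarušek and Stará (2011) and Hintermüller, Mordukhovich and Surowiec (2014). Harder (2021) avoids that calculus, by a different method, for smooth complementarity problems in finite dimensions. Our contribution is a choice of space and of sets for which the general theorem follows directly.

In §1.2 we state the two classical results that we use and solve the linearized inequality. Theorem 1 is proved in §1.3.

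## 1.2 PRELIMINARIES

Products carry the sum norm, and $V$ is regarded as a subspace of $V^{**}$. The definitions below agree with those of Ye (1999).

**Definition 1** Let $\Omega$ be a subset of a Banach space $Z$, let $z\in\Omega$ and let $\varepsilon\ge0$. The set of $\varepsilon$-normals to $\Omega$ at $z$ is
$$
\hat N_\varepsilon(z;\Omega):=\Big\{z^*\in Z^*:\ \limsup_{z'\to z,\ z'\in\Omega}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon\Big\}.
$$
The limiting normal cone $N(z;\Omega)$ consists of the weak* limits of sequences $z_k^*\in\hat N_{\varepsilon_k}(z_k;\Omega)$ with $z_k\to z$ in $\Omega$ and $\varepsilon_k\to0$.

For convex $\Omega$ this is the normal cone of convex analysis. The definition gives the following test. If $z^*\in\hat N_\varepsilon(z;\Omega)$ and $z_t\in\Omega$, then
$$
\|z_t-z\|\le ct\ \text{ and }\ \langle z^*,z_t-z\rangle\ge at\ \text{ for all small }t>0
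\quad\Longrightarrow\quad a\le c\varepsilon.\tag{1.2}
$$

**Definition 2** Let $G:=\{(y,v)\in V\times V^*:v\in N_K(y)\}$. The limiting subdifferential of $J$ and the coderivative of $N_K$ are
$$
\begin{aligned}
\partial J(x)&:=\{x^*:(x^*,-1)\in N((x,J(x));\operatorname{epi}J)\},\\
D^*N_K(y,v)(\eta)&:=\{\xi:(\xi,-\eta)\in N((y,v);G)\}.
\end{aligned}
$$

**Definition 3** The map $F$ is strictly differentiable at $\bar x$, with bounded linear derivative $F'(\bar x)$, if the Lipschitz constant of $F-F'(\bar x)$ on the ball of radius $r$ about $\bar x$ tends to $0$ with $r$.

Reflexive spaces and finite products of Asplund spaces are Asplund. Every bounded sequence in the dual of an Asplund space has a weak* convergent subsequence. For these standard facts see Mordukhovich (2006).

**Proposition 1** [Extremal principle; Mordukhovich and Shao (1996), or Theorem 2.20 of Mordukhovich (2006)] *Let $C,D$ be closed subsets of an Asplund space $Z$ and let $\bar z\in C\cap D$. Suppose that for some unit vector $e$ we have $(C+te)\cap D=\emptyset$ for all $t>0$. Then there are $\varepsilon_k\downarrow0$, points $c_k\to\bar z$ in $C$ and $d_k\to\bar z$ in $D$, and $z_k^*\in Z^*$ such that*
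$$
\|z_k^*\|=1,\qquad -z_k^*\in\hat N_{\varepsilon_k}(c_k;C),\qquad z_k^*\in\hat N_{\varepsilon_k}(d_k;D).
$$

**Remark 1** If $Z$ has an equivalent Fréchet smooth norm, as every reflexive space does, this is one application of Ekeland's principle. Apply it to $\|c+\varepsilon_k^2e-d\|$ on $C\times D$, starting from $(\bar z,\bar z)$, and let $z_k^*$ be the derivative of the norm at the resulting nonzero vector $c_k+\varepsilon_k^2e-d_k$. The proposition does not prevent $z_k^*$ from tending weak* to zero. That has to be excluded using the structure of the problem.

**Proposition 2** [Lions and Stampacchia (1967)] *Let $a$ be a bounded coercive bilinear form on a real Hilbert space $H$, let $S\subset H$ be nonempty, closed and convex, and let $\ell\in H^*$. Then some $h\in S$ satisfies $a(h,h'-h)\ge\ell(h'-h)$ for all $h'\in S$.*

Let $A:V\to V^*$ be the partial derivative $Ah:=F'(\bar x)(h,0)$, and let $W$ be the closed linear span of $K-K$, with the norm of $V$. Strong monotonicity is used only in the next statement.

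**Proposition 3** *Under (A1) and (A3), the space $W$ is reflexive. Moreover, for each $(y,v)\in G$ and $q\in V^*$ there is $h\in W$ with*
$$
(y+h,\ v+q-Ah)\in G,\qquad\|h\|\le\|q\|/\mu .
$$

**Proof.** Given $y_1,y_2\in K$, apply (A3) to the two points $(\bar y+t(y_i-\bar y),\bar u)$, divide by $t^2$ and let $t\downarrow0$. This gives $\langle Ah,h\rangle\ge\mu\|h\|^2$ for $h\in K-K$. As $K-K$ is convex and symmetric, its positive multiples fill its span, so the inequality holds on $W$. Hence $\langle Ah,h'\rangle+\langle Ah',h\rangle$ is an inner product defining an equivalent norm on $W$. In particular, $W$ is reflexive.

Proposition 2, applied to $K-y\subset W$, gives $h\in K-y$ with
$$
\langle v+q-Ah,h'-h\rangle\le0\quad\forall h'\in K-y .
$$
This says that $v+q-Ah\in N_K(y+h)$. Taking $h'=0$ and using $\langle v,h\rangle\le0$, we get $\mu\|h\|^2\le\langle v+q,h\rangle\le\|q\|\,\|h\|$. ∎

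## 1.3 PROOF OF THE NECESSARY OPTIMALITY CONDITION

**Proof of Theorem 1.** Put $\bar v:=-F(\bar x)$. Choose a closed ball $Q$ about $\bar x$ on which $\bar x$ is optimal, $J$ is $L$-Lipschitz, and $F$ is Lipschitz with some constant $M$.

*Step 1: Separation.* In the Asplund space $Z:=V\times U\times W^*\times\mathbb R$ consider
$$
\begin{aligned}
C&:=\{(x,\,-F(x)|_W,\,r):\ x\in Q,\ r\ge J(x)\},\\
D&:=\{(y,\,u,\,v|_W,\,J(\bar x)):\ (y,v)\in G,\ u\in U_{ad}\}.
\end{aligned}
$$
The set $C$ is closed by continuity. The set $D$ is closed because the inequalities $\langle v,y'-y\rangle\le0$, $y'\in K$, involve only $v|_W$, and every element of $W^*$ extends to $V$. Both sets contain $\bar z:=(\bar x,\bar v|_W,J(\bar x))$. For $t>0$, a common point of $C+(0,0,0,t)$ and $D$ would give a feasible $x\in Q$ with $J(x)+t\le J(\bar x)$, so there is none.

Proposition 1 therefore provides $\varepsilon_k\downarrow0$, points
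$$
c_k=(\tilde x_k,-F(\tilde x_k)|_W,r_k)\to\bar z,\qquad d_k=(y_k,u_k,v_k|_W,J(\bar x))\to\bar z,
$$
and unit functionals $z_k^*=(\xi_k,\zeta_k,-\eta_k,\lambda_k)$, where $\eta_k\in W^{**}=W$. Only the restriction of $v_k$ to $W$ matters. Extending $(v_k-\bar v)|_W$ with the same norm, we may thus assume that $(y_k,v_k)\to(\bar y,\bar v)$ in $G$. Define
$$
x_k^*=(y_k^*,u_k^*):=-(\xi_k,\zeta_k)-F'(\bar x)^*\eta_k .\tag{1.3}
$$

Varying $(y,v)$ and $u$ separately in $D$ gives
$$
(\xi_k,-\eta_k)\in\hat N_{\varepsilon_k}((y_k,v_k);G),\qquad
\zeta_k\in\hat N_{\varepsilon_k}(u_k;U_{ad}).\tag{1.4}
$$
For $c=(x,-F(x)|_W,r)\in C$ we have $\|c-c_k\|\le(1+M)\|(x,r)-(\tilde x_k,r_k)\|$ and
$$
\langle x_k^*,x-\tilde x_k\rangle-\lambda_k(r-r_k)
=\langle-z_k^*,c-c_k\rangle+\langle F(x)-F(\tilde x_k)-F'(\bar x)(x-\tilde x_k),\eta_k\rangle .
$$
By strict differentiability and $\|\eta_k\|\le1$, the last term is at most $\rho_k\|x-\tilde x_k\|$ for $x$ near $\tilde x_k$, where $\rho_k\to0$. For large $k$ the point $\tilde x_k$ is interior to $Q$, so
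$$
(x_k^*,-\lambda_k)\in\hat N_{\delta_k}((\tilde x_k,r_k);\operatorname{epi}J),\qquad
\delta_k:=(1+M)\varepsilon_k+\rho_k\to0.\tag{1.5}
$$

*Step 2: Two estimates.* For $s$ in the unit ball of $V\times U$ and small $t>0$, the point $(\tilde x_k+ts,r_k+tL)$ lies in $\operatorname{epi}J$. Applying the test (1.2) to (1.5) and taking the supremum over $s$, we obtain
$$
\|x_k^*\|\le L\lambda_k+(1+L)\delta_k.\tag{1.6}
$$

Next choose $q\in V^*$ with $\|q\|\le1$ and $\langle q,\eta_k\rangle=-\|\eta_k\|$. Proposition 3 gives points $(y_k+h_t,\,v_k+tq-Ah_t)\in G$ with $\|h_t\|\le t/\mu$. They lie within $\kappa t$ of $(y_k,v_k)$, where $\kappa:=1+(1+\|A\|)/\mu$. By (1.3),
$$
\langle\xi_k,h_t\rangle-\langle tq-Ah_t,\eta_k\rangle
=t\|\eta_k\|-\langle y_k^*,h_t\rangle
\ge t\big(\|\eta_k\|-\|y_k^*\|/\mu\big).
$$
The test (1.2), applied to (1.4), yields
$$
\|\eta_k\|\le\|y_k^*\|/\mu+\kappa\varepsilon_k.\tag{1.7}
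$$

*Step 3: The limit.* Pass to a subsequence along which $z_k^*$ converges weak* to $(\xi,\zeta,-\eta,\lambda)$, with $\eta\in W$. By (1.6), $\lambda\ge0$. If $\lambda=0$, then (1.6), (1.7) and (1.3) show in turn that $x_k^*$, $\eta_k$ and $(\xi_k,\zeta_k)$ tend to zero in norm. This contradicts $\|z_k^*\|=1$, so $\lambda>0$.

Since $\eta_k\to\eta$ weakly in $V$, the sequence $x_k^*$ converges weak* to $x^*:=-(\xi,\zeta)-F'(\bar x)^*\eta$. By Definitions 1 and 2, the inclusions (1.4) and (1.5) give
$$
x^*/\lambda\in\partial J(\bar x),\qquad
\xi/\lambda\in D^*N_K(\bar y,\bar v)(\eta/\lambda),\qquad
\zeta/\lambda\in N(\bar u;U_{ad}).
$$
Dividing the identity $0=x^*+F'(\bar x)^*\eta+(\xi,\zeta)$ by $\lambda$ proves (1.1) with the multiplier $\eta/\lambda\in V$. Finally, (1.6) and (1.7) give $\|\eta\|\le\liminf\|\eta_k\|\le L\lambda/\mu$. ∎

**Remark 2** The theorem also holds if $J$ and $F$ are given only on $V\times U_{ad}$, with (A2) and (A3) understood relative to that set and $J=+\infty$ outside it. In this case replace $Q$ by $Q\cap(V\times U_{ad})$ in $C$, and $U_{ad}$ by $U$ in $D$. The second inclusion in (1.4) becomes $\|\zeta_k\|\le\varepsilon_k$. The directions $s\in V\times\{0\}$ give (1.6) with $y_k^*$ in place of $x_k^*$, and (1.7) is unchanged. Hence $\lambda=0$ again forces $\|z_k^*\|\to0$, and Step 3 gives the conclusion with $\zeta=0$.

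## References

Barbu, V. (1984). *Optimal Control of Variational Inequalities*. Pitman, Boston.

Harder, F. (2021). A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. *J. Nonsmooth Anal. Optim.*, 2, article 6903.

Hintermüller, M., Mordukhovich, B.S. and Surowiec, T.M. (2014). Several approaches for the derivation of stationarity conditions for elliptic MPECs with upper-level control constraints. *Math. Program.*, 146:555–582.

Kruger, A.Y. and Mordukhovich, B.S. (1980). Extremal points and the Euler equation in nonsmooth optimization problems. *Dokl. Akad. Nauk BSSR*, 24:684–687.

Lions, J.-L. and Stampacchia, G. (1967). Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519.

Mordukhovich, B.S. (2006). *Variational Analysis and Generalized Differentiation I: Basic Theory*. Springer, Berlin.

Mordukhovich, B.S. and Shao, Y. (1996). Extremal characterizations of Asplund spaces. *Proc. Amer. Math. Soc.*, 124:197–205.

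Outrata, J., Jarušek, J. and Stará, J. (2011). On optimality conditions in control of elliptic variational inequalities. *Set-Valued Var. Anal.*, 19:23–42.

Robinson, S.M. (1980). Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62.

Ye, J.J. (1999). Necessary optimality conditions for control of strongly monotone variational inequalities. In *Control of Distributed Parameter and Stochastic Systems*. Kluwer, Boston.

Ye, J.J. (2000). Constraint qualifications and necessary optimality conditions for optimization problems with variational inequality constraints. *SIAM J. Optim.*, 10:943–962.

Ye, J.J. and Zhu, Q.J. (2003). Multiobjective optimization problem with variational inequality constraints. *Math. Program.*, 96:139–160.
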